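# Safe Control under Sensor Attacks via Gain-Doubling Barrier Functions: Upper and Lower Bounds on the Violation Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that relies on corrupted sensors can steer a system out of its safe region. Zhang, Li and Clark handle $m$ possible fault patterns with a bank of estimators and high-order Control Barrier Functions (CBFs). If the estimators are accurate with probability $1-\epsilon$, their safety bound is $1-\epsilon$ times a factor that decays exponentially in the horizon and vanishes for unbounded barrier functions. We remove this factor, for every relative degree, with a policy that doubles its barrier gain when needed. The bound $1-\epsilon$ holds on the interval of existence of the closed loop. It holds on the whole horizon under growth conditions and a uniform form of their feasibility condition. We then prove a converse for linear systems with a known initial state and box constraints on outputs with a vector relative degree. Against attacks that may anticipate the noise, we determine the smallest achievable violation probability within a factor $8(m-1)$, at every horizon and noise level. Throughout, inputs are unconstrained and attacks are locally square integrable.

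## I. Introduction

Safety asks that the state of a system stay in a prescribed set $\mathcal C=\{x:h(x)\ge0\}$. CBFs express this requirement as linear inequalities on the input. Under a sensor attack, however, the inequalities may be evaluated at a state estimate that the adversary controls.

Zhang, Li and Clark [1] run one filter for each fault pattern and one for each pair of patterns. They assume that nearby estimates share a safe input direction, and that the uncorrupted filters are accurate with probability $1-\epsilon$. Their main result [1, Theorem 5] states that

$$\Pr(x_t\in\mathcal C,\ 0\le t\le T)\ge(1-\epsilon)\prod_{d=0}^{d'}\frac{\hat h^d(x_0)}{\zeta^d}e^{-\zeta^dT}.\tag{1}$$

Here $h^0,\dots,h^{d'}$ are the high-order barrier functions, $\hat h^d$ is $h^d$ reduced by an estimation margin, and $\zeta^d=\sup h^d$. The product decays exponentially in $T$ and does not tend to one as the noise vanishes. It is zero for the affine barrier in the robot example of [1]. That paper also leaves open how much safety any policy could achieve.

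In this paper, we modify the policy so that the product disappears, and we bound what other policies can do. All results use unconstrained inputs and locally square-integrable attacks. The contributions are these.

- **Removing the product.** For nonlinear systems under causal attacks, the two conditions of [1] give safety with probability $1-\epsilon$ for as long as the solution exists (Theorem 1). With growth conditions and a uniform safe direction, this covers all of $[0,T]$. An example shows that some extra condition is necessary.
- **Removing the accuracy hypothesis.** Suppose the detectability assumption of [1] and the growth conditions hold, the initial state is known, and the input coefficient of the barrier is bounded away from zero. Then a single constraint gives an explicit violation bound that is linear in $T$ and Gaussian in the margin (Theorem 2).
- **A converse.** For linear systems with a known initial state and box constraints with a vector relative degree, the optimal violation probability lies between $\bar\epsilon/8$ and $(m-1)\bar\epsilon$. Here $\bar\epsilon$ is the largest exit probability of a pairwise Kalman filter error (Theorem 3). This lower bound uses attacks that anticipate the noise. Deterministic attacks already force the same small-noise exponent (Proposition 1).

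Section II reviews earlier work and Section III collects preliminaries. Section IV treats nonlinear systems, and Section V proves the converse. Section VI gives two examples and Section VII closes the paper.

## II. Related Work

The conference version [2] of [1] stated a $1-\epsilon$ guarantee for relative degree one. It relied on an almost-sure property of zeroing CBFs that So, Clark and Fan later disproved [3]. The product in (1) comes from [4]. Reciprocal barriers do give almost-sure safety under state feedback [3], [5], and a high-order version is proposed in [6]. Recent output-feedback bounds [7], [8] concern discrete time without attacks.

Secure safety filters [9], [10] handle sensor attacks when disturbances are absent or bounded. For estimation under attack in Gaussian noise, optimality results concern mean-square error [11] or asymptotic error exponents [12]. We know of no earlier bounds on the optimal violation probability whose ratio is independent of the plant, the horizon and the noise level.

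Several of our tools are borrowed. The filter bank and its consistency test are from [1], [2]. Our barrier chain is an exponential CBF [13], and raising a gain at threshold crossings is a classical adaptive technique [14]. The max–min fusion of estimates follows Mo and Sinopoli [15]. Splitting a signal between two attack sets is standard in secure estimation [16]. The second-moment step in Theorem 3 adapts the Martin capacity argument of Benjamini, Pemantle and Peres [17].

## III. Preliminaries

This section fixes the model and proves three lemmas.

### A. System Model

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $[v]_+=\max\{v,0\}$, and $\Phi$ for the standard normal distribution function. Gradients are row vectors.

The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and output $y_t\in\mathbb R^q$ obey

$$dx_t=\bar f(x_t,u_t)\,dt+\sigma\,dW_t,\qquad dy_t=(cx_t+a_t)\,dt+\nu\,dV_t,\tag{2}$$

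where $\bar f(x,u)=f(x)+g(x)u$. The functions $f,g,h$ are smooth, $\nu$ is invertible, and $W,V$ are independent Brownian motions.

The fault patterns $\mathcal F_1,\dots,\mathcal F_m\subseteq\{1,\dots,q\}$, $m\ge2$, are known and may overlap. The attack $a$ has locally square-integrable paths and is supported on $\mathcal F_r$ for an unknown $r$. It is *causal* if it is progressively measurable for a filtration in which $(W,V)$ is a Brownian motion. A subscript $i$ on $c,\nu,y,a$ deletes the rows in $\mathcal F_i$. A subscript $ij$, always with $i\ne j$, deletes the rows in $\mathcal F_i\cup\mathcal F_j$.

We assume that $h$ has a zero and, as in [1], put

$$\bar h_\gamma=\sup\{h(x):\|x-x'\|\le\gamma,\ h(x')=0\}\ge0.$$

Then

$$h(\hat x)>\bar h_\gamma\ \text{ and }\ \|x-\hat x\|\le\gamma\quad\Longrightarrow\quad h(x)>0,\tag{3}$$

since otherwise the segment from $\hat x$ to $x$ would contain a zero of $h$.

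Let $\mathcal A\varphi=\nabla\varphi\,f+\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2\varphi)$. We fix a relative degree $\rho\ge1$, so that $\nabla(\mathcal A^lh)g\equiv0$ for $l<\rho-1$. Define

$$\Lambda=\nabla(\mathcal A^{\rho-1}h)\,g,\qquad h_k^d=(1+\mathcal A/k)^dh\quad(k\ge1).$$

The functions of [1] are the case $k=1$, with $d'=\rho-1$. The next two assumptions apply only where they are cited.

**Assumption 1 (detectability).** There are $\lambda,\kappa>0$ such that, for all $x,u,w$ and $i\ne j$,

$$w^T\frac{\partial\bar f}{\partial x}(x,u)\,w\le-\lambda\|w\|^2+\kappa\|c_{ij}w\|^2.$$

This follows from the uniform detectability in [1, Assumption 2] by Young's inequality.

**Assumption 2 (growth).** The function $f$ has at most linear growth, and $h,\mathcal Ah,\dots,\mathcal A^{\rho-1}h$ have bounded first and second derivatives.

For $I=i$ or $I=ij$ we use the filter

$$d\hat x_{t,I}=\bar f(\hat x_{t,I},u_t)\,dt+K_{t,I}(dy_{t,I}-c_I\hat x_{t,I}\,dt),\qquad\hat x_{0,I}=\hat x_0.\tag{4}$$

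The gains are either constant or, under Assumption 1, the extended Kalman filter gains used in [1]. The latter are bounded uniformly over inputs and attacks. Indeed, let $w$ be a unit eigenvector for the largest eigenvalue $\pi$ of the Riccati matrix $P$. Then

$$w^T\dot Pw\le-2\lambda\pi+\|\sigma\|^2+\Big(2\kappa\pi-\frac{\pi^2}{\|\nu\|^2}\Big)\|c_Iw\|^2\le-2\lambda\pi+\|\sigma\|^2+\kappa^2\|\nu\|^2\|c\|^2.$$

### B. Background and Preliminary Results

**Lemma 1.** Let $de_t=b_t\,dt+\Sigma_t\,d\widetilde W_t$ before a stopping time $\tau$, where $\widetilde W$ is a Brownian motion and $\operatorname{tr}(\Sigma_t\Sigma_t^T)\le s^2$.

(i) If $e_0=0$ and $e_t^Tb_t\le-\lambda(\|e_t\|^2-D^2)$ with $\lambda>0$, then

$$\Pr(\exists\,t\le T,\ t<\tau:\|e_t\|\ge\gamma)\le(1+\lambda T)\exp\Big(-\frac{\lambda(\gamma^2-2D^2)}{2s^2}\Big).$$

(ii) Almost surely, if $\tau<\infty$ and $e_t^Tb_t\le\alpha_t(1+\|e_t\|^2)$ for some $\alpha\in L^1[0,\tau)$, then $e$ is bounded on $[0,\tau)$.

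*Proof.* (i) Put $\beta=\lambda/(2s^2)$ and $v=\beta\|e_t\|^2$. By Itô's formula, the drift of $\exp(v)$ is at most

$$\lambda\exp(v)\big(\tfrac12+2\beta D^2-v\big)\le\lambda\exp(2\beta D^2).$$

Stop when $\|e_t\|$ reaches $\gamma$. Optional stopping bounds the probability by $(1+\lambda T\exp(2\beta D^2))\exp(-\beta\gamma^2)$.

(ii) The process $\log(1+\|e_t\|^2)$ has drift at most $2\alpha_t+s^2$ and a bounded diffusion coefficient. ∎

The second lemma is deterministic. A *chain* on $[t_0,t_1]$ consists of continuous functions $z^l,M^l$ for $0\le l<\rho$ and an integrable function $z^\rho$, such that

$$dz^l=z^{l+1}dt+dM^l.$$

For $k\ge1$ define

$$\psi_k^d=\sum_{l=0}^d\binom dlk^{-l}z^l,\qquad\Psi_k=\min_{d<\rho}\psi_k^d,\qquad\Delta_k=\max_l\sup_{t_0\le t\le t_1}\Big|\int_{t_0}^te^{-k(t-s)}dM^l_s\Big|.$$

**Lemma 2.** Every chain has the following properties.

(i) $\Psi_{2k}\ge\Psi_k$.

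(ii) If $\psi_k^\rho\ge\eta$ almost everywhere, then $\Psi_k(t)\ge\min\{\Psi_k(t_0),\eta\}-2^\rho\Delta_k$ on $[t_0,t_1]$.

(iii) If $|M^l_t-M^l_s|\le L|t-s|^\alpha$ for all $l,s,t$, where $0<\alpha\le1$, then $\Delta_k\le Lk^{-\alpha}$.

*Proof.* (i) The binomial theorem gives $\psi_{2k}^d=2^{-d}\sum_{l\le d}\binom dl\psi_k^l$, which is a convex combination.

(ii) For $d<\rho$,

$$d\psi_k^d=k(\psi_k^{d+1}-\psi_k^d)\,dt+\sum_{l\le d}\binom dlk^{-l}dM^l.$$

Variation of constants yields

$$\psi_k^d(t)\ge\min\{\psi_k^d(t_0),\operatorname{ess\,inf}\psi_k^{d+1}\}-2^d\Delta_k.$$

Apply this successively for $d=\rho-1,\dots,0$.

(iii) Let $S$ be exponentially distributed with mean $1/k$. Integration by parts shows that the integral equals $\mathbf E[M^l_t-M^l_{\max\{t-S,t_0\}}]$. Its modulus is at most $L\,\mathbf ES^\alpha\le Lk^{-\alpha}$. ∎

**Lemma 3 (max–min fusion, cf. [15]).** If $v_{ij}=v_{ji}$ are real numbers, then for every $r$,

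$$\min_{j\ne r}v_{rj}\le\max_i\min_{j\ne i}v_{ij}\le\max_{j\ne r}v_{rj}.$$

*Proof.* For the first inequality take $i=r$. For the second, each row $i\ne r$ contains $v_{ir}=v_{ri}$, and the minimum of row $r$ is at most its maximum. ∎

## IV. Safe Control of Nonlinear Systems Under Sensor Attacks

**Problem Statement:** For a given $T<\infty$, design an output feedback that keeps $x_t$ in $\mathcal C$ on $[0,T]$ with probability at least $1-\epsilon$, for every $r$ and every causal attack.

### A. Gain-Doubling Strategy Definition

Fix $\gamma_i>0$ and $\theta_{ij}=\theta_{ji}>0$. For nonempty $Z\subseteq\{1,\dots,m\}$, let $D_Z$ be the set of tuples $\xi=(\xi_i)_{i\in Z}$ of points of $\mathcal C$ with $\|\xi_i-\xi_j\|\le\theta_{ij}$. The two conditions of [1, Theorem 5] take the following form.

- **(C1)** For every $Z$ and $\xi\in D_Z$, there is $v$ with $\|v\|\le1$ and $\Lambda(\xi_i)v>0$ for all $i\in Z$. We say that (C1) holds *uniformly* if $0$ can be replaced by a positive constant.
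- **(C2)** Let $E$ be the event that
$$\|\hat x_{t,r}-x_t\|\le\gamma_r\quad\text{and}\quad\|\hat x_{t,r}-\hat x_{t,rj}\|<\theta_{rj}/2\ \ \forall j\ne r$$
at every $t\le T$ at which $\hat x_{t,r}$ is defined. In closed loop, $\Pr(E)\ge1-\epsilon$.

Condition (C2) differs slightly from its counterpart in [1]. It is needed only up to time $T$, and its second inequality is strict.

Suppose $h(\hat x_0)>\max_i\bar h_{\gamma_i}$, and fix $\eta>0$ smaller than the difference. Put

$$\Psi_{k,i}(t)=\min_{d<\rho}h_k^d(\hat x_{t,i})-\bar h_{\gamma_i}.$$

Since $h_k^d\to h$ pointwise, there is $k_1\ge1$ with $\Psi_{k,i}(0)\ge\eta$ for all $i$ and all $k\ge k_1$. Unlike [1], we therefore need no initial condition on the higher-order barriers.

The constraint attached to an estimate $\xi_i$ is

$$h_k^\rho(\xi_i)+k^{-\rho}\Lambda(\xi_i)u\ge\bar h_{\gamma_i}+\eta.\tag{5}$$

**Definition 1.** Locally Lipschitz maps $\mu_{k,Z}$ form an *admissible feedback* if $u=\mu_{k,Z}(\xi)$ satisfies (5) for all $k\ge k_1$, $\xi\in D_Z$ and $i\in Z$.

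**Lemma 4.** Assume (C1), and let $u^{\rm nom}(\xi)$ be a locally Lipschitz nominal input. There is an admissible feedback that equals $u^{\rm nom}$ wherever $u^{\rm nom}$ satisfies (5) for all $i\in Z$. Each $\mu_{k,Z}$ has linear growth if, in addition, (C1) holds uniformly, Assumption 2 holds, $g$ is bounded and $u^{\rm nom}$ has linear growth.

*Proof.* The strict inequalities in (C1) are open in $\xi$ and convex in $v$. A partition of unity therefore gives a smooth $v(\xi)$, with $\|v(\xi)\|\le1$, that satisfies them on an open set $U\supseteq D_Z$. Let $\chi$ be a smooth cutoff that is supported in $U$ and equals one on $D_Z$. Set

$$\mu_{k,Z}=u^{\rm nom}+\chi\,v\,\max_{i\in Z}\frac{\big[k^\rho(\bar h_{\gamma_i}+\eta-h_k^\rho(\xi_i))-\Lambda(\xi_i)u^{\rm nom}\big]_+}{\Lambda(\xi_i)v}.$$

This proves the first claim. Under the additional hypotheses the denominators are bounded below, $\Lambda$ is bounded, and $h_k^\rho$ has linear growth. ∎

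The policy starts from $Z=\{1,\dots,m\}$, gain $k=k_1$ and stage $N=1$. It follows three rules.

1. Apply $u_t=\mu_{k,Z}((\hat x_{t,i})_{i\in Z})$, or $u_t=0$ if $Z$ is empty.
2. When $\|\hat x_{t,i}-\hat x_{t,ij}\|$ reaches $\theta_{ij}/2$ for some $j$, delete $i$ from $Z$ permanently. Switch off every filter that has no index left in $Z$.
3. When $\min_{i\in Z}\Psi_{k,i}(t)$ falls to $\eta/(N+1)$, replace $(k,N)$ by $(2k,N+1)$.

Between switches, the closed loop is an SDE with locally Lipschitz coefficients. It is thus defined until the time $\tau_\infty$ at which it explodes or the switches accumulate.

The idea is that stage $N$ can end only if noise and attack consume a margin of order $N^{-2}$. By Lemma 2, the margin they can consume decreases geometrically in $N$.

**Theorem 1.** Let $h(\hat x_0)>\max_i\bar h_{\gamma_i}$, let the feedback be admissible, and let the attack be causal. The following hold almost surely on $E$.

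(a) We have $x_t\in\mathcal C$ for all $t\le T$ with $t<\tau_\infty$. If $\tau_\infty\le T$, then $x$ is unbounded on $[0,\tau_\infty)$.

(b) If Assumption 2 holds, $g$ is bounded and each $\mu_{k,Z}$ has linear growth, then $\tau_\infty>T$. In particular, the gain is doubled finitely often on $[0,T]$.

Consequently, suppose that (C1) holds uniformly, Assumption 2 holds and $g$ is bounded, and use the linear-growth feedback of Lemma 4. Then (C2) implies

$$\Pr(\tau_\infty>T\ \text{ and }\ x_t\in\mathcal C,\ 0\le t\le T)\ge1-\epsilon.$$

*Proof.* We do not condition on $E$, since conditioning would change the law of the noise. We use almost-sure path properties and restrict them to $E$.

*Step 1: Safety.* By Rule 3 and Lemma 2(i), every $i\in Z$ has $\Psi_{k,i}\ge\eta/N$ at the start of stage $N$, and $\Psi_{k,i}\ge\eta/(N+1)$ during it. Hence $h(\hat x_{t,i})>\bar h_{\gamma_i}$. Rule 2 and the triangle inequality give $\|\hat x_{t,i}-\hat x_{t,j}\|\le\theta_{ij}$ for $i,j\in Z$. The retained estimates therefore lie in $D_Z$, and (5) holds for each of them. On $E$ the index $r$ is never deleted, so (3) gives $x_t\in\mathcal C$.

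*Step 2: Regularity.* While $i\in Z$, put

$$z^0=h(\hat x_{t,i})-\bar h_{\gamma_i},\qquad z^l=\mathcal A^lh(\hat x_{t,i})\ \ (0<l<\rho),\qquad z^\rho=\mathcal A^\rho h(\hat x_{t,i})+\Lambda(\hat x_{t,i})u_t.$$

By Itô's formula this is a chain, with

$$\begin{aligned}dM_i^l={}&\nabla(\mathcal A^lh)K_{t,i}\big[(c_i(x_t-\hat x_{t,i})+a_{t,i})\,dt+\nu_i\,dV_t\big]\\&+\tfrac12\operatorname{tr}\big[\nabla^2(\mathcal A^lh)(K_{t,i}\nu_i\nu_i^TK_{t,i}^T-\sigma\sigma^T)\big]dt.\end{aligned}\tag{6}$$

The derivatives are evaluated at $\hat x_{t,i}$. Neither $u_t$ nor $k$ appears in (6). For this chain $\Psi_k=\Psi_{k,i}$, and (5) reads $\psi_k^\rho\ge\eta$.

Let $t^*=\min\{T,\tau_\infty\}$. On $E$, every running filter stays within $\gamma_r+\frac32\max\theta_{ij}$ of $x_t$ for $t<t^*$. Suppose that $x$ is bounded on $[0,t^*)$ or that Assumption 2 holds. Then the drift in (6) is square integrable and the diffusion coefficient is bounded.

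The drift integral is $\frac12$-Hölder by the Cauchy–Schwarz inequality. For the stochastic integral, stop when its integrand first exceeds a given integer. The stopped integral is almost surely $\frac13$-Hölder, by the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion. On the paths considered, it equals the original integral once the integer is large enough. Thus all the $M_i^l$ are $\frac13$-Hölder on $\{t<t^*:i\in Z\}$, with one finite random constant $L$.

*Step 3: Finitely many stages.* Keep the supposition of Step 2. If stage $N$ ends before $t^*$, then some $\Psi_{k,i}$ has fallen during that stage from at least $\eta/N$ to $\eta/(N+1)$. Lemma 2(ii) and (iii) give

$$\frac{\eta}{N(N+1)}\le2^\rho L\,(2^{N-1}k_1)^{-1/3}.\tag{7}$$

This fails for large $N$. There are at most $m$ deletions, so only finitely many switches occur before $t^*$.

*Step 4: Continuation.* Suppose $x$ is bounded on $[0,t^*)$. Then so are all running filters, and the switches do not accumulate. The solution therefore extends beyond $t^*$, which proves (a).

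Under the hypotheses of (b), Step 3 shows that only finitely many maps $\mu_{k,Z}$ are used. Hence $\|u_t\|\le C(1+\|x_t\|)$ on $[0,t^*)$ for a finite random $C$. Lemma 1(ii) shows that $x$ is bounded there, and (a) gives $\tau_\infty>T$. ∎

An attacker can force doublings through a corrupted filter. A fixed gain prevents this, at an exponentially small cost in probability.

**Corollary 1.** Under the hypotheses of Theorem 1(b), keep $k$ fixed and replace Rule 3 by deleting $i$ when $\Psi_{k,i}$ reaches zero. Assume (C2). There is a constant $B$, independent of $k$, $T$ and the attack, such that for $k\ge\max\{k_1,2^{\rho+1}B/\eta\}$ the solution exists and is safe on $[0,T]$ with probability at least

$$1-\epsilon-\rho(1+kT)\exp\Big(-\frac{k\eta^2}{2^{2\rho+3}B^2}\Big).$$

*Proof.* For $i=r$, equation (6) contains no attack. Let $B$ bound its drift and diffusion coefficients while $\|\hat x_{t,r}-x_t\|\le\gamma_r$. The drift contributes at most $B/k\le2^{-\rho-1}\eta$ to $\Delta_k$. Apply Lemma 1(i) to each of the $\rho$ exponentially weighted stochastic integrals, with $\lambda=k$, $s=B$, $D=0$ and $\gamma=2^{-\rho-1}\eta$. On $E$ and outside these $\rho$ events, $2^\rho\Delta_k<\eta$. By Lemma 2(ii), $r$ is never deleted. Safety and existence follow as in Steps 1 and 4. ∎

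### B. Feasibility with a Single Constraint

Under Assumption 1, the estimates can be merged before any constraint is imposed. Conflicts between constraints then cannot arise, and the accuracy of the estimate can be proved.

Let $x_0$ be known, and run the pair filters (4) with $\hat x_0=x_0$ and $K_{ij}=\kappa c_{ij}^T$. Put $\kappa'=2\kappa\|c\|^2$ and define

$$x_t^*=\max_i\min_{j\ne i}\hat x_{t,ij}\ \text{ (coordinatewise)},\qquad\dot\xi_t=\bar f(\xi_t,u_t)+\kappa'(x_t^*-\xi_t),\quad\xi_0=x_0.$$

Take a locally Lipschitz nominal input $u^{\rm nom}(\xi_t)$ of linear growth. Let $u_t$ be its projection onto the single half-space (5), with $(\xi_i,\gamma_i)$ replaced by $(\xi_t,\gamma)$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\inf_x\|\Lambda(x)\|>0$, and $0<\eta<h(x_0)-\bar h_\gamma$. Put $s^2=\operatorname{tr}(\sigma\sigma^T)+\kappa^2\|c\|^2\operatorname{tr}(\nu\nu^T)$. There is a constant gain $k$ such that, for every $r$ and every causal attack, the solution exists for all time and, for every $T$,

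$$\Pr(\exists\,t\le T:x_t\notin\mathcal C)\le m(1+\lambda T)\exp\Big(-\frac{\lambda^2\gamma^2}{2s^2(\lambda+n\kappa')}\Big).$$

*Proof.* Integrating Assumption 1 along a segment gives

$$(x-x')^T\big(\bar f(x,u)-\bar f(x',u)\big)\le-\lambda\|x-x'\|^2+\kappa\|c_{ij}(x-x')\|^2.\tag{8}$$

The drift $b$ of each estimation error therefore satisfies

$$\begin{aligned}e^Tb&\le-\lambda\|e\|^2+\kappa\|c\|\,\|a_{t,ij}\|\,\|e\|&&\text{for }e=x-\hat x_{ij},\\e^Tb&\le-\lambda\|e\|^2+\tfrac12\kappa'\|x-x^*\|^2&&\text{for }e=x-\xi.\end{aligned}\tag{9}$$

Both errors satisfy the diffusion bound of Lemma 1.

Suppose the lifetime is finite. By Lemma 1(ii), all the errors $x-\hat x_{ij}$ are bounded. Hence so is $x-x^*$, and then so is $x-\xi$. The input has linear growth in $\xi$, because $\|\Lambda\|$ is bounded below. Taking $x'=0$ in (8) gives $x^T\bar f(x,u)\le C(1+\|x\|^2)$ for a finite random $C$. Thus $x$ is bounded as well, which is a contradiction.

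Next put

$$\gamma_0^2=\frac{\lambda\gamma^2}{\lambda+n\kappa'},\qquad\delta=(1+\lambda T)\exp\Big(-\frac{\lambda\gamma_0^2}{2s^2}\Big).$$

Let $\tau$ be the first time that some $\|x-\hat x_{rj}\|$ reaches $\gamma_0$. Since $a_{t,rj}=0$, Lemma 1(i) gives $\Pr(\tau\le T)\le(m-1)\delta$.

Before $\tau$, Lemma 3 gives $\|x-x^*\|^2\le n\gamma_0^2$. Lemma 1(i) then applies to $x-\xi$, with $2D^2=n\kappa'\gamma_0^2/\lambda=\gamma^2-\gamma_0^2$. With probability at least $1-m\delta$, we therefore have on $[0,T]$

$$\|x-\xi\|\le\gamma,\qquad\|x^*-\xi\|\le\gamma+\sqrt n\,\gamma_0.$$

The chain along $\xi$ has

$$\dot M^l=\kappa'\nabla(\mathcal A^lh)(x^*-\xi)-\tfrac12\operatorname{tr}\big(\sigma\sigma^T\nabla^2\mathcal A^lh\big).$$

On the event above, $|\dot M^l|\le B$ for a deterministic $B$ that is independent of $k$, $T$ and the attack. Choose $k>2^\rho B/\eta$ large enough that $\Psi_k(0)\ge\eta$. Lemma 2 with $\alpha=1$ gives $h(\xi_t)>\bar h_\gamma$, and (3) gives $x_t\in\mathcal C$. ∎

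## V. Limits of Safe Control for Linear Systems

We now compare the barrier approach with all other policies. Let $f(x)=Fx$ and $g(x)=G$. Let

$$\mathcal C=\{x:\|Hx\|_\infty\le1\},$$

and let $x_0$ be known, with $\|Hx_0\|_\infty<1$. No detectability or stability is assumed.

**Assumption 3 (vector relative degree).** For each row $H_l$ of $H$ there is $\rho_l\ge1$ such that $H_lF^dG=0$ for $d<\rho_l-1$. The rows $H_lF^{\rho_l-1}G$ are linearly independent.

Write $x_t=x_t^u+X_t$, where

$$\dot x_t^u=Fx_t^u+Gu_t,\quad x_0^u=x_0,\qquad dX_t=FX_t\,dt+\sigma\,dW_t,\quad X_0=0.$$

Put $Y_t=\int_0^tcX_s\,ds+\nu V_t$. The process $\omega=(X,Y)$ on $[0,T]$ is centered Gaussian and does not depend on the input. The controller knows $x^u$, so observing $y$ is equivalent to observing

$$\tilde y_t=Y_t+\int_0^ta_s\,ds.$$

This path is almost surely $\frac13$-Hölder.

A *policy* is a measurable rule that, for each $t$, determines an integrable input on $[0,t]$ from $\tilde y$ on $[0,t]$ and a private random seed. This includes every output feedback with a unique causal closed-loop solution. In this section an attack may be any measurable function of the whole path $\omega$.

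**Problem Statement:** Determine

$$\epsilon^*=\inf_{\text{policies}}\ \max_r\ \sup_a\ \Pr(\exists\,t\le T:x_t\notin\mathcal C).$$

Let $e_{t,ij}=X_t-\mathbf E[X_t\mid Y_{s,ij},\,s\le t]$ be the error of the attack-free Kalman–Bucy filter that omits $\mathcal F_i\cup\mathcal F_j$. Define

$$\bar\epsilon=\max_{i\ne j}\ \Pr\Big(\sup_{t\le T}\|He_{t,ij}\|_\infty>1\Big).$$

**Theorem 3.** Under Assumption 3, for every $T<\infty$,

$$\frac{\bar\epsilon}{8}\le\epsilon^*\le(m-1)\,\bar\epsilon.$$

Gain-doubling barrier policies achieve the upper bound up to an arbitrarily small additive error. The lower bound holds without Assumption 3.

We use two standard Gaussian facts [18]. Let $\mathcal N$ be the supremum, over time and coordinates, of the modulus of a continuous centered Gaussian process on $[0,T]$. First, $v\mapsto\Pr(\mathcal N\le v)$ is positive and log-concave on $(0,\infty)$, and hence continuous there. Second, if the largest coordinate variance is $\bar s^2>0$, then $v^{-2}\log\Pr(\mathcal N>v)\to-1/(2\bar s^2)$ as $v\to\infty$.

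*Proof of the upper bound.* Let $\hat X_{ij}$ be the Kalman–Bucy filter for $X$ driven by $\tilde y_{ij}$. Its gain is continuously differentiable. Integration by parts therefore defines it path by path, and shows that it is $\frac13$-Hölder. For $\eta>0$ put

$$b_t^l=\max_i\min_{j\ne i}H_l\hat X_{t,ij}-H_lx_0\,[1-t/\eta]_+.$$

Apply the least-norm input that solves

$$H_l(I+F/k)^{\rho_l}x_t^u+b_t^l+k^{-\rho_l}H_lF^{\rho_l-1}Gu_t=0\quad\text{for all }l.\tag{10}$$

A solution exists by Assumption 3. For each $l$ and each sign, set

$$z^0=2\eta\pm(H_lx^u+b^l),\qquad z^d=\pm H_lF^dx^u\ \ (0<d<\rho_l),\qquad z^{\rho_l}=\pm H_lF^{\rho_l-1}(Fx^u+Gu).$$

This is a chain with $M^0=\pm b^l$ and all other $M^d$ zero. Equation (10) gives $\psi_k^{\rho_l}=2\eta$. Also $z^0(0)=2\eta$, so $\Psi_{k_1}(0)\ge\eta$ for large $k_1$.

Update the gain by applying Rule 3 to these chains. Since each $b^l$ is $\frac13$-Hölder, the argument for (7) shows that there are finitely many stages. In each stage $x^u$ solves a linear equation. The solution thus exists on $[0,T]$, and $|H_lx_t^u+b_t^l|<2\eta$ throughout.

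Under pattern $r$ we have $X-\hat X_{rj}=e_{rj}$ for every attack. Put $\mathcal E_t=\max_{j\ne r}\|He_{t,rj}\|_\infty$. Lemma 3 gives

$$\|Hx_t\|_\infty\le2\eta+\|Hx_0\|_\infty[1-t/\eta]_++\mathcal E_t.$$

The violation probability is therefore at most

$$\Pr\Big(\sup_{t\le\eta}\mathcal E_t>1-2\eta-\|Hx_0\|_\infty\Big)+\Pr\Big(\sup_{t\le T}\mathcal E_t>1-2\eta\Big).$$

Let $\eta\to0$. The first term vanishes because $\mathcal E$ is continuous and $\mathcal E_0=0$. By the first Gaussian fact, the second tends to $\Pr(\sup_t\mathcal E_t>1)\le(m-1)\bar\epsilon$. ∎

*Proof of the lower bound.* Fix a policy, and let $R$ be its worst-case violation probability. Fix $i\ne j$ and a finite grid $\mathbb T\subset[0,T]$. Write $e_t=e_{t,ij}$.

*Step 1: A reflection of the noise.* For $t\in\mathbb T$ define

$$\omega^t=\omega-2\,\mathbf E[\omega\mid e_t].$$

The Gaussian process $\omega-\mathbf E[\omega\mid e_t]$ is independent of $e_t$, and $\mathbf E[\omega\mid e_t]$ is linear in $e_t$. Hence

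$$(\omega^t,-e_t)\ \text{ has the same law as }\ (\omega,e_t).\tag{11}$$

Since $e_t$ is a function of $\omega$, it follows that $e_t(\omega^t)=-e_t(\omega)$ almost surely.

The error $e_t$ is independent of $(Y_{s,ij})_{s\le t}$. Thus $\mathbf E[X_t\mid e_t]=e_t$, and the reflection changes $X_t$ to $X_t-2e_t$. Write $\mathbf E[Y_s\mid e_t]=B_t(s)e_t$, where

$$B_t(s)=\mathbf E[Y_se_t^T]\,(\mathbf E[e_te_t^T])^\dagger.$$

For $s\le t$, the rows of $B_t(s)$ outside $\mathcal F_i\cup\mathcal F_j$ vanish. Moreover, $B_t(0)=0$, and $B_t$ is absolutely continuous with a square-integrable derivative. This is because the covariance of $V_s$ with any square-integrable random variable has that property.

*Step 2: Two indistinguishable scenarios.* Let $\Pi_i$ and $\Pi_j$ be the coordinate projections onto $\mathcal F_i$ and $\mathcal F_j\setminus\mathcal F_i$. For $r\in\{i,j\}$, define attack $(r,t)$ by

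$$a_s=-2\,\Pi_r\,\frac{dB_t}{ds}(s)\,e_t.$$

Under noise $\omega$ and attack $(i,t)$, the controller observes $Y-2\Pi_iB_te_t$. Under noise $\omega^t$ and attack $(j,t)$, it observes $Y-2B_te_t+2\Pi_jB_te_t$. These paths agree on $[0,t]$.

For each seed, the two scenarios therefore have the same $x_t^u$, and their states at time $t$ differ by $2e_t$. If $\|He_t\|_\infty>1$, at least one of these states is unsafe.

Given $\omega$, consider the probability over the seed of a violation under attack $(r,t)$. Let $\phi_r(\omega)\in[0,1]$ be its maximum over $t\in\mathbb T$. Choosing the first maximizing $t$ as a function of $\omega$ is a permitted attack. Hence $\mathbf E\phi_i\le R$ and $\mathbf E\phi_j\le R$. We have also shown that

$$\phi_i(\omega)+\phi_j(\omega^t)\ge1\quad\text{almost surely on }\{\|He_t\|_\infty>1\}.\tag{12}$$

*Step 3: Weighting the times.* Let $\tau$ be the first $t\in\mathbb T$ with $\|He_t\|_\infty>1$, and let $\pi=\Pr(\tau<\infty)$. Put

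$$w_t(e)=\Pr(\tau=t\mid e_t=e),\qquad Q=\sum_{t\in\mathbb T}w_t(e_t).$$

Then $\mathbf EQ=\pi$. Changing the sign of the error process preserves its law and $\tau$. We may therefore take $w_t$ to be even, and to vanish where $\|He\|_\infty\le1$.

The error solves

$$de_t=(F-K_tc_{ij})e_t\,dt+\sigma\,dW_t-K_t\nu_{ij}\,dV_t$$

with a deterministic gain $K_t$, so it is a Markov process. For $s\le t$, the event $\{\tau=s\}$ and the vector $e_t$ are conditionally independent given $e_s$. Consequently

$$\mathbf E[w_s(e_s)w_t(e_t)]=\mathbf E[\mathbf 1_{\{\tau=s\}}w_t(e_t)].$$

Summing over $s\le t$ gives

$$\mathbf EQ^2\le2\sum_t\mathbf E[\mathbf 1_{\{\tau\le t\}}w_t(e_t)]\le2\pi.\tag{13}$$

*Step 4: Conclusion.* Multiply (12) by $w_t(e_t)$, take expectations, and sum over $t$. By (11) and the evenness of $w_t$,

$$\mathbf E[w_t(e_t)\phi_j(\omega^t)]=\mathbf E[w_t(e_t)\phi_j(\omega)].$$

The Cauchy–Schwarz inequality, (13) and $\phi_r^2\le\phi_r$ now yield

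$$\pi\le\mathbf E[Q\phi_i]+\mathbf E[Q\phi_j]\le2\sqrt{2\pi R}.$$

Hence $R\ge\pi/8$. Along dyadic grids, $\pi$ increases to $\Pr(\sup_{t\le T}\|He_t\|_\infty>1)$ by path continuity. Maximizing over $i\ne j$ completes the proof. ∎

Taking two empty fault patterns shows that the attack-free optimum is also determined within a factor 8. Under attack, we have not proved the constant $1/8$ for causal adversaries. The next result shows that the small-noise exponent does not depend on anticipation.

**Proposition 1.** Let $\bar s^2=\max_{i\ne j,\ l,\ t\le T}\operatorname{Var}(H_le_{t,ij})$ be positive. Against deterministic attacks, every policy has worst-case violation probability at least $\Phi(-1/\bar s)$. If Assumption 3 holds and $(\sigma,\nu)$ is replaced by $(\delta\sigma,\delta\nu)$, then

$$\lim_{\delta\to0}\delta^2\log\epsilon^*=-\frac1{2\bar s^2},$$

whether $\epsilon^*$ is defined with deterministic, causal or anticipating attacks.

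*Proof.* Choose $i,j,l,t$ attaining $\bar s$, and put $\chi=H_le_{t,ij}/\bar s$. Let $(b^X,b^Y)=b=\mathbf E[\omega\chi]$. Then $H_lb_t^X=\bar s$. As in Step 1, $b^Y$ has a square-integrable derivative and equals $(\Pi_i+\Pi_j)b^Y$ on $[0,t]$.

Fix $\alpha>1/\bar s$. Use the deterministic attack $-2\alpha\Pi_i\dot b^Y$ under pattern $i$, and $2\alpha\Pi_j\dot b^Y$ under pattern $j$. With the respective noises $\omega+\alpha b$ and $\omega-\alpha b$, the observations agree on $[0,t]$, while the values of $H_lx_t$ differ by more than 2. One of these two scenarios thus has violation probability at least $1/2$.

Relative to the law of $\omega$, the law of $\omega\pm\alpha b$ has density $\exp(\pm\alpha\chi-\alpha^2/2)$. By the Neyman–Pearson lemma, the same attack causes a violation under the unshifted noise with probability at least $\Phi(-\alpha)$. Let $\alpha\downarrow1/\bar s$.

Scaling the noise by $\delta$ scales every $e_{ij}$ by $\delta$. The limit follows from the bound just proved, the upper bound of Theorem 3, and the second Gaussian fact. ∎

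## VI. Case Study

We examine two systems analytically.

### A. Wheeled Mobile Robot

The linearized robot of [1] consists of two double integrators, with each position measured twice. Its barrier is $h(x)=[x]_2+0.1$. Since $\zeta^0=\infty$, the bound (1) is zero for every $T>0$.

Take the fault patterns $\{2\}$ and $\{4\}$, each containing one redundant position sensor. Then $c_{12}=I$, $\rho=2$ and $\Lambda=(0,1)$. Assumptions 1 and 2 hold, and (C1) holds uniformly for all thresholds. Under (C2), Theorem 1 gives safety with probability at least $1-\epsilon$. The same conclusion holds after adding any smooth, globally Lipschitz force to the velocity equations.

For the linear model in a corridor $|[x]_2|\le w$, with a known initial state in its interior, Theorem 3 gives $\bar\epsilon/8\le\epsilon^*\le\bar\epsilon$.

### B. Saturating Drift

Consider

$$d[x]_1=\tanh([x]_2)\,dt+d[W]_1,\qquad d[x]_2=u\,dt+d[W]_2,\qquad h(x)=[x]_1.$$

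Here $\Lambda=\cosh^{-2}([x]_2)$, so (C1) holds, but not uniformly. Assumption 2 holds and $g$ is bounded.

Measure the full state three times, and let two of the three sensor groups be the fault patterns. Take $\hat x_0=x_0$, $\nu=I/\kappa$ and $K_I=\kappa c_I^T$. By Lemma 1(i), (C2) holds for every policy, with $\epsilon\to0$ as $\kappa\to\infty$.

On the other hand, $[x_T]_1\le[x_0]_1+T+[W_T]_1$. Every policy whose solution exists on $[0,T]$ therefore violates safety with probability at least $\Phi(-([x_0]_1+T)/\sqrt T)$. Thus (C1) and (C2) alone cannot give $1-\epsilon$ on the whole horizon, and uniformity cannot simply be dropped from the last statement of Theorem 1.

## VII. Conclusion

Doubling the barrier gain removes the product from the safety bound of Zhang, Li and Clark. This holds up to the escape time in general, and on the whole horizon under growth and uniform feasibility conditions. For linear systems with a known initial state and box constraints with a vector relative degree, the resulting policies approach the optimal violation probability within a factor $8(m-1)$ against anticipating attacks. Bounded inputs, the best dependence on $m$, and a constant-factor converse for causal attacks remain open.
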